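\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Consistency for Jointly Estimated Networks of High-Dimensional Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Point process networks observed in several experiments can be estimated together by combining a sparsity penalty with a weighted fusion penalty. Wang and Shojaie bounded the error of this estimator in terms of three quantities: the sparsity of the networks, their dissimilarity, and a weighted degree of the experiments. We give a short deterministic proof that needs only the first. The difference of two sparse networks is sparse and the weights sum to at most one, so the fusion penalty costs no more than the sparsity penalty, up to a constant. This gives their rate with the dissimilarity term removed. We make explicit the conventions on which the original proof relies, and account for the Taylor remainder that it discards. We also obtain both of their family-wise error bounds from one union bound.
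\end{abstract}

\section{Introduction}\label{sec:intro}

Recordings of neuronal spike trains often cover many stimuli, with only a short observation period for each. The Hawkes process \citep{Hawkes1971} describes each period by a network of excitatory and inhibitory interactions, which can be estimated with an $\ell_1$ penalty \citep{Hansen2015}. When the networks are expected to be alike, it is natural to penalize their differences as well \citep{Tibshirani2005,Danaher2014}.

\citet{WS2021} proposed such an estimator for $p$ units observed in $M$ experiments of total duration $T$. Their main result, Theorem~1 of their paper, bounds the estimation error $\Delta_i$ for unit $i$ by
\begin{equation}\label{eq:WS}
\norm{\Delta_i}_2=O\left(\frac1\eta\,T^{-2/5}\Big(3\sqrt{d^*}+2\phi_i\sqrt{r^*}\Big)\right)
\end{equation}
with high probability. Here $\eta$ is a restricted curvature constant and $d^*$ is the largest in-degree. The index $r^*$ counts coefficients that vary between experiments, and $\phi_i$ is a weighted degree formed from the fusion weights. Their proof divides the coefficients into three classes and bounds the fusion penalty on all varying coefficients at once. That calculation produces $\phi_i$ and $r^*$.

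The usual tools for such results are the basic inequality and a cone constraint on the error \citep{Bickel2009,Negahban2012}; see \citet{Banerjee2014} for general norms. These general results leave the calculation for a particular penalty to be done. Related fused estimators were analyzed by \citet{Belilovsky2016} and \citet{Zhang2023}. The closest calculations to ours are those of \citet{Hutter2016} and \citet{LiLi2026}, who apply the Cauchy--Schwarz inequality to the nonzero differences in Gaussian models with unweighted fusion.

In Section~\ref{sec:theory} we prove \eqref{eq:WS} without its second term. We keep the basic inequality, and we keep the cone because the curvature hypothesis is stated on it. The simplification is to treat \emph{one pair of experiments at a time}. For a given unit, two experiments differ in at most $2d^*$ coefficients, and averaging over pairs costs nothing. This one line replaces the three-class decomposition, the weighted-degree calculation, and the growth condition on $r^*$. For nonquadratic losses we shrink the error toward zero, a standard device \citep{vandeGeer2008,Negahban2012}. The proof uses no outside result.

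The printed statement of \eqref{eq:WS} cannot be taken literally. The background rates must count as active coordinates, and the loss must be controlled away from the true parameter. The original proof relies on both points, and Section~\ref{sec:theory} states and explains them. Section~\ref{sec:test} treats the testing results of the same paper. All proofs are in Appendix~\ref{sec:proofs}.

\section{Background: Multi-Experiment Hawkes Processes}\label{sec:model}

\subsection{Model and Loss}

In experiment $m\in\{1,\dots,M\}$, counting processes $N^{(m)}_1,\dots,N^{(m)}_p$ are observed on $[0,T_m]$, where $T_m\ge1$ and $T=\sum_m T_m$. Given links $g_i^{(m)}$ and kernels $\kappa_j^{(m)}$, the intensities are
\[
\lambda_i^{(m)}(t)=g_i^{(m)}\Big(\mu_i^{(m)}+\sum_{j=1}^p\beta_{ij}^{(m)}x_j^{(m)}(t)\Big),
\qquad
x_j^{(m)}(t)=\int_0^{t-}\kappa_j^{(m)}(t-s)\,dN_j^{(m)}(s).
\]
Let $d^*=\max_{i,m}|\{j:\beta_{ij}^{(m)}\ne0\}|$. Each unit is fitted separately, so we fix $i$ and usually omit it. A vector $v\in\mathbb R^{M(p+1)}$ has coordinates $v_j^{(m)}$ with $0\le j\le p$. The true parameter $\theta$ has $\theta_0^{(m)}=\mu^{(m)}$ and $\theta_j^{(m)}=\beta_j^{(m)}$ for $j\ge1$. We write $v_A$ for $v$ with the coordinates outside $A$ set to zero, and $v_\beta$ for its part with $j\ge1$.

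Let $L$ be the empirical loss, assumed twice continuously differentiable. With $u_v^{(m)}(t)=v_0^{(m)}+\sum_{j\ge1}v_j^{(m)}x_j^{(m)}(t)$, the two examples of \citet{WS2021} are, up to additive constants,
\begin{align}
L(v)&=\frac1T\sum_m\int_0^{T_m}\Big\{u_v^{(m)}(t)^2\,dt-2u_v^{(m)}(t)\,dN^{(m)}(t)\Big\},\label{eq:ls}\\
L(v)&=\frac1T\sum_m\int_0^{T_m}\Big\{e^{u_v^{(m)}(t)}\,dt-u_v^{(m)}(t)\,dN^{(m)}(t)\Big\}.\label{eq:lik}
\end{align}
These are least squares for the linear link and the negative log-likelihood for the exponential link.

\subsection{Joint Estimation}

The weights $w_{m,m'}=w_{m',m}\ge0$ may depend on the data in any way. They are normalized, and we use only that $\sum_{m<m'}w_{m,m'}\le1$. Define the fusion penalty
\[
\Phi(v)=\sum_{m<m'}w_{m,m'}\sum_{j=1}^p\big|v_j^{(m)}-v_j^{(m')}\big|.
\]
As in the original theorem, the sparsity and fusion tuning parameters are $\rho/\sqrt M$ and $\rho>0$. The estimator $\widehat\theta$ is any minimizer of
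\[
F(v)=L(v)+\frac{\rho}{\sqrt M}\norm{v_\beta}_1+\rho\,\Phi(v),
\]
and its error is $\Delta=\widehat\theta-\theta$.

\section{Consistency of Joint Network Estimation}\label{sec:theory}

Let $S$ consist of the $M$ background coordinates and the coordinates of the nonzero $\beta_j^{(m)}$, so that $|S|\le M(d^*+1)$. Let $\widetilde S$ consist of all $(j,m)$ with $j\ge1$ for which $\beta_j^{(1)},\dots,\beta_j^{(M)}$ are not all equal. The cone of \citet{WS2021} is
\[
\mathcal C=\left\{v:\ \frac{\norm{v_{S^c}}_1}{\sqrt M}+2\Phi(v_{\widetilde S^c})\le\frac{3\norm{v_S}_1}{\sqrt M}+2\Phi(v_{\widetilde S})\right\}.
\]
In \eqref{eq:WS}, $r^*=\max_i|\widetilde S_i|$, and $\phi_i=\max_m\sum_{m'\ne m}w_{m,m'}$ whenever $\widetilde S_i$ is nonempty.

The printed definition of $S$ omits the background rates. The original proof nevertheless requires them, since it partitions all coordinates into $S$ and $S^c$ and uses $\theta_{S^c}=0$. Without them, a unit with no parents would have $\mathcal C=\{0\}$, and nothing would be assumed about its curvature. Likewise, \eqref{eq:WS} must be read with $d^*\ge1$: for $d^*=0$ it would say that Poisson rates are estimated exactly.

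Put $H=\nabla^2L(\theta)$ and $R(v)=L(\theta+v)-L(\theta)-\nabla L(\theta)^\top v$. The following conditions are imposed on each unit, with positive constants $c$ and $C$.

\begin{condition}\label{cond:rsc}
There is $\eta>0$ such that, with probability at least $1-\pi_1>0$, we have $v^\top Hv\ge\eta\norm v_2^2$ for all $v\in\mathcal C$. Here $\pi_1=cp^2\sum_mT_m\exp(-CT_m^{1/5})$.
\end{condition}

\begin{condition}\label{cond:score}
With probability at least $1-\pi_2$, we have $\norm{\nabla L(\theta)}_\infty\le\varepsilon$. Here $\pi_2=cpM\exp(-T^{1/5}/M)$.
\end{condition}

These are the two conditions assumed in the original theorem. The second is printed with $\varepsilon=CT^{-2/5}$ but applied with $\varepsilon=CM^{-1/2}T^{-2/5}$. We cover both versions.

\begin{condition}\label{cond:quad}
The loss $L$ is convex. There are $a>0$ and $\delta\in(0,\infty]$ such that, on the events in Conditions~\ref{cond:rsc} and~\ref{cond:score}, $R(v)\ge a\,v^\top Hv$ for every $v\in\mathcal C$ with $\norm v_2\le\delta$ and $F(\theta+v)\le F(\theta)$.
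\end{condition}

Condition~\ref{cond:quad} makes the first step of the original proof precise. That step takes the Hessian form to be nonnegative and replaces $R(v)$ by $\frac12v^\top Hv$, discarding an $o(\norm v_2^2)$ remainder. For a convex loss, a uniform remainder of this size gives $a=1/4$ and a constant $\delta$, by Condition~\ref{cond:rsc}. Some such hypothesis is unavoidable, because Conditions~\ref{cond:rsc} and~\ref{cond:score} describe $L$ at a single point. With the link $2+\sin u$, for example, adding $2\pi$ to a background rate changes neither $F$ nor the law of the data.

\begin{theorem}\label{thm:main}
Suppose Conditions~\ref{cond:rsc}--\ref{cond:quad} hold, $\rho\ge2\sqrt M\varepsilon$, and
\[
\tau:=\frac{7\rho\sqrt{d^*+1}}{2a\eta}<\delta.
\]
Then $\max_i\norm{\Delta_i}_2\le\tau$ with probability at least $1-p(\pi_1+\pi_2)$.
\end{theorem}

The theorem does not use Assumptions~1--4 of \citet{WS2021}, which concern stability and boundedness of the process. Substituting their rates gives their Theorem~1, with the same probability.

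\begin{corollary}\label{cor:rate}
Suppose Conditions~\ref{cond:rsc}--\ref{cond:quad} hold with constant $\eta$, $a$ and $\delta$. Let $1\le d^*=o(T^{4/5})$ and $\log p=o(\min_mT_m^{1/5})$, and assume one of the following, with $h,c_0>0$ constant:
\begin{enumerate}
\item[(i)] $\varepsilon=CT^{-2/5}$, and for each $m$ the diagonal entry of $H$ for $\mu^{(m)}$ is at most $hT_m/T$;
\item[(ii)] $\varepsilon=CM^{-1/2}T^{-2/5}$ and $\min_mT_m\ge c_0T/M^5$.
\end{enumerate}
Take $\rho=KT^{-2/5}$ for a sufficiently large constant $K$. Then there are constants $c_1,c_2>0$ such that, for large $T$,
\[
\max_i\norm{\Delta_i}_2\le\frac{5K}{a}\cdot\frac1\eta\,T^{-2/5}\sqrt{d^*}
\]
with probability at least $1-c_1p^2T\exp(-c_2T^{1/5}/M)$. In particular, \eqref{eq:WS} holds.
\end{corollary}

Case (i) takes Condition~\ref{cond:score} as printed. Its diagonal bound holds with $h=2$ for \eqref{eq:ls}, and with $h=\lambda_{\max}$ for \eqref{eq:lik}, where $\lambda_{\max}$ is the intensity bound in their Assumption~2. Case (ii) is the setting of the original proof, which tacitly compares $T_m$ with $T$ when it combines $\pi_1$ and $\pi_2$. In this case $M$ may grow, and $\eta$ may also decrease provided that $\tau<\delta$.

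The effect of informative weights is retained. If experiments $m$ and $m'$ differ in $k_{m,m'}$ connectivity coefficients of the unit, the proof allows $7\sqrt{d^*+1}$ to be replaced by
\[
3\sqrt{d^*+1}+2\sum_{m<m'}w_{m,m'}\sqrt{2k_{m,m'}}.
\]
The sum vanishes when only identical networks are fused, and it never exceeds $2\sqrt{d^*}$. By comparison, $\phi_i\sqrt{r^*}$ has order $M\sqrt{d^*}$ when the $M$ parent sets are disjoint, each of size $d^*$, and one pair carries all the weight.

The next lemma is not needed for Theorem~\ref{thm:main} or Corollary~\ref{cor:rate}. It checks Condition~\ref{cond:quad} for both losses in Section~\ref{sec:model}.

\begin{lemma}\label{lem:loss}
The loss \eqref{eq:ls} satisfies Condition~\ref{cond:quad} with $a=1/2$ and $\delta=\infty$. Suppose that $\rho\ge2\sqrt M\varepsilon$, and that $|x_j^{(m)}(t)|\le b$ and $\norm{\beta^{(m)}}_1\le B$ for all $j,m,t$, where $b\ge1$. Then \eqref{eq:lik} satisfies Condition~\ref{cond:quad} with $\delta=1$ and $1/a=2+2bM(1+4B)$.
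\end{lemma}

For least squares, therefore, Conditions~\ref{cond:rsc} and~\ref{cond:score} suffice. For the exponential link, $a$ is constant when $b$, $B$ and $M$ are bounded. \citet{WS2021} take $b$ to be bounded, and their Assumption~4 bounds $B$ in terms of the links and kernels. The proof of Corollary~\ref{cor:rate} shows that $M$ is bounded in case (i).

Edge selection, their Theorem~2, follows at once. On the event in Theorem~\ref{thm:main}, every coefficient is estimated to within $\tau$. If all nonzero connectivity coefficients exceed $2\tau$ in absolute value, keeping the estimates that exceed $\tau$ in absolute value recovers all $M$ networks.

\section{Hierarchical Inference Across Experiments}\label{sec:test}

\citet{WS2021} test each of the $p^2$ connectivity coefficients along a tree with $M$ levels. The root holds all experiments. At each level $l=2,\dots,M$, one experiment is split off as a leaf, and at level $M$ the remaining experiment is also a leaf. The hypothesis at a node is that the coefficient vanishes in all its experiments. A node at level $l$ is rejected if all its ancestors are rejected and its $p$-value is at most
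\[
\alpha_l=\frac{\alpha}{p^2}\cdot\frac{M-l+1}{M}.
\]
As in the original proofs, the trees are treated as fixed and the $p$-values as valid, with arbitrary dependence. Call a tree \emph{ordered} if it has no null leaves, or if its null leaves are exactly the leaves of one subtree.

\begin{theorem}\label{thm:fwer}
If $q$ of the $p^2$ trees are not ordered, the family-wise error rate over the leaves is at most $\alpha\{1+q(M-1)/(2p^2)\}$. Moreover, $q\le pMd^*$.
\end{theorem}

Their oracle trees place all null leaves at the bottom, so $q=0$ and the error rate is at most $\alpha$. For arbitrary trees the bound is $\alpha\{1+d^*M(M-1)/(2p)\}$. These are their Theorems~3 and~4.

\section{Discussion}\label{sec:disc}

The dissimilarity term in \eqref{eq:WS} is unnecessary for any normalized weights, and removing it shortens the proof. As in the original theorem, restricted curvature and the score bound are hypotheses. We have not verified them for particular processes. Nor have we verified the bound on $x_j^{(m)}$ used for the exponential link in Lemma~\ref{lem:loss}.

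Theorem~\ref{thm:main} shows that fusion does not worsen the order of the bound. It does not show a gain over separate estimation, since it also applies when all weights vanish. \citet{LiLi2026} establish such gains for Gaussian regression, and it would be useful to have analogous results for point processes.

\appendix
\section{Proofs}\label{sec:proofs}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}:
The events in Conditions~\ref{cond:rsc} and~\ref{cond:score} hold for all units with probability at least $1-p(\pi_1+\pi_2)$. Work on these events and fix a unit with $\Delta\ne0$. Let $v=\min\{1,\delta/\norm\Delta_2\}\,\Delta$. By convexity, $F(\theta+v)\le F(\theta)$ and $R(v)\ge0$.

Both penalties are handled by the scalar inequality
\begin{equation}\label{eq:scalar}
|z|-|z+y|\le
\begin{cases}
|y|,&z\ne0,\\
-|y|,&z=0.
\end{cases}
\end{equation}
Applying it to the sparsity penalty, and using $|\nabla L(\theta)^\top v|\le\rho\norm v_1/(2\sqrt M)$, gives
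\begin{equation}\label{eq:basic}
0\le\frac{2R(v)}{\rho}\le\frac{3\norm{v_S}_1-\norm{v_{S^c}}_1}{\sqrt M}+2\big\{\Phi(\theta)-\Phi(\theta+v)\big\}.
\end{equation}
Now apply \eqref{eq:scalar} with $z=\beta_j^{(m)}-\beta_j^{(m')}$ and $y=v_j^{(m)}-v_j^{(m')}$. Since $z=0$ outside $\widetilde S$, the term in braces is at most $\Phi(v_{\widetilde S})-\Phi(v_{\widetilde S^c})$, so $v\in\mathcal C$. Also, for each pair $m<m'$, at most $2d^*$ indices $j$ have $z\ne0$, and $\sum_jy^2\le2\norm v_2^2$. By the Cauchy--Schwarz inequality,
\[
\Phi(\theta)-\Phi(\theta+v)\le\sum_{m<m'}w_{m,m'}\sqrt{2d^*}\,\sqrt2\,\norm v_2\le2\sqrt{d^*}\,\norm v_2 .
\]
Insert this and $\norm{v_S}_1\le\sqrt{M(d^*+1)}\,\norm v_2$ in \eqref{eq:basic}. With Conditions~\ref{cond:rsc} and~\ref{cond:quad}, we obtain
\[
2a\eta\norm v_2^2\le2R(v)\le7\rho\sqrt{d^*+1}\,\norm v_2 .
\]
Thus $\min\{\norm\Delta_2,\delta\}=\norm v_2\le\tau<\delta$, and hence $\norm\Delta_2\le\tau$. \hfill$\square$

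\bigskip
\noindent\textbf{Proof of Corollary~\ref{cor:rate}}:
The unit vector for $\mu^{(m)}$ belongs to $\mathcal C$. In case (i), Condition~\ref{cond:rsc} therefore gives $T_m\ge\eta T/h$ for every $m$, and so $M\le h/\eta$. Hence (i) implies (ii), with different constants.

In case (ii), $\rho\ge2\sqrt M\varepsilon$ for large $K$. Since $d^*\ge1$, we have $\tau\le5KT^{-2/5}\sqrt{d^*}/(a\eta)\to0$, so Theorem~\ref{thm:main} applies for large $T$. Put $t_*=\min_mT_m^{1/5}\ge c_0^{1/5}T^{1/5}/M$. As $\log p=o(t_*)$ and $M\le T$, for large $T$,
\[
p(\pi_1+\pi_2)\le cp^2T\Big(e^{-Ct_*/2}+e^{-T^{1/5}/M}\Big)\le c_1p^2Te^{-c_2T^{1/5}/M}.
\tag*{$\square$}
\]

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:loss}}:
Both losses are convex, and $R(v)=\frac12v^\top Hv$ for \eqref{eq:ls}. For \eqref{eq:lik} we use $e^y-1-y\ge y^2/(2+|y|)$, a bound of the kind used in self-concordant analysis \citep{Bach2010}. It is clear for $y\ge0$. For $y=-s<0$ it reads $(2+s)e^{-s}+s-2\ge0$; the left side vanishes at $0$ and has derivative $1-(1+s)e^{-s}\ge0$. Since $|u_v^{(m)}|\le b\norm v_1$,
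\[
R(v)=\frac1T\sum_m\int_0^{T_m}\lambda^{(m)}\big(e^{u_v^{(m)}}-1-u_v^{(m)}\big)\,dt\ge\frac{v^\top Hv}{2+b\norm v_1}.
\]
Let $\norm v_2\le1$ and $F(\theta+v)\le F(\theta)$. We have $\norm{\theta_\beta}_1\le MB$, $\Phi(\theta)\le2B$ and $\norm{v_\beta}_1\ge\norm v_1-\sqrt M$. Convexity and the score bound then give
\begin{align*}
0&\le\tfrac12\norm v_1+\norm{\theta_\beta}_1-\norm{\theta_\beta+v_\beta}_1+\sqrt M\,\Phi(\theta)\\
&\le-\tfrac12\norm v_1+\sqrt M+2MB+2\sqrt MB.
\end{align*}
So $\norm v_1\le2M(1+4B)$, which gives the stated value of $a$. \hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:fwer}}:
In an ordered tree, a false rejection requires rejecting the root of the null subtree, as in \citet{Meinshausen2008} and \citet{WS2021}. This has probability at most $\alpha/p^2$.

Any other tree has a non-null leaf. In units of $\alpha/(Mp^2)$, the critical values of its leaves are $M-1,M-2,\dots,1,1$. Those of its null leaves thus sum to at most $M(M-1)/2$ units, which is $\alpha(M-1)/(2p^2)$. A union bound over the trees proves the first claim. Finally, there are at most $pMd^*$ non-null leaves in all, so $q\le pMd^*$. \hfill$\square$

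\end{document}
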